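\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\oP}{o_{\mathbb P}(1)}
\newcommand{\toP}{\xrightarrow{\mathbb P}}

\title{High-Dimensional SGD Limits of Attention-Indexed Models:\\
A Short Proof via Matrix Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high dimension, online stochastic gradient descent (SGD) on attention
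matrices of extensive rank follows an infinite hierarchy of matrix moments.
This is the main result of Xu, Sagitova, Zdeborov\'a and Krzakala. They proved
it for tied attention ($S=WW^\top$) and for untied attention ($S=UV^\top$),
where a second, faster timescale appears. We give a short proof of both cases.
First, we compare the weights with a matrix ODE in operator norm. The moments
of this ODE solve the hierarchy exactly in every dimension, so one stability
estimate gives existence, uniqueness and convergence. Second, for untied
attention, we cancel the singular part of the drift with an integrating factor.
The proof uses no tightness argument, no Ovsyannikov theorem and no matrix
Freedman inequality. It also covers arbitrary widths and every learning rate
$o(1/d)$.
\end{abstract}

\section{Introduction}

When the rank of an attention matrix grows with the embedding dimension $d$,
its training is in general not described by finitely many order parameters.
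Xu, Sagitova, Zdeborov\'a and Krzakala \cite{XSZK} identified the replacement
for attention-indexed models: the normalized traces of all words in the weight
matrices converge to the unique solution of an infinite system of ODEs. Any
proof of this result has to answer two questions. How can infinitely many
coupled statistics of SGD be controlled together? And, for untied weights, how
can one pass to the limit in a drift that carries a factor $\sqrt d$?

High-dimensional limits of SGD are often proved by expanding summary
statistics along the iteration \cite{BGJ,CPPS}. The proof in \cite{XSZK}, the
only earlier one we know of, does this for every word. For tied attention it
combines the expansion with the matrix Freedman inequality, tightness in a
Skorokhod space of sequences, and the Ovsyannikov theorem, a standard tool for
hierarchies \cite{Golse}. For untied attention it also needs a blockwise
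$O(d^{-1/2})$ bound on the gradient of the fast variables and an averaging
argument. The two proofs take twenty-two lemmas. For quadratic networks, a
different line of work studies the evolution of the matrices themselves
\cite{BEVW,MBB}. The closest in spirit to this paper is \cite{BEVW}, where
online SGD is controlled in operator norm through the monotonicity of a matrix
Riccati equation.

We answer the first question with the classical ODE method \cite{Ljung},
applied to the weights. The limiting drift is Lipschitz in operator norm, with
a constant independent of $d$, and the accumulated noise tends to zero in that
norm. By Gr\"onwall's inequality, SGD stays close to a deterministic matrix
flow, which controls all moments at once. The moments of the flow solve the
hierarchy exactly. It then remains to show that solutions depend continuously
on their initial values, and this takes a few lines.

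For the second question, the singular drift is a scalar multiple of one fixed
linear map $J$. Multiplying the weights by $e^{sJ}$, for a suitable scalar
process $s$, removes it. An algebraic identity shows that $s$ is small whenever
the transformed weights are close to the flow. The same Gr\"onwall argument
therefore closes, and no sharp estimate of the singular drift is needed.

Our contributions are the following.
\begin{itemize}
\item We prove the tied limit \cite[Theorem 2]{XSZK} from three short lemmas,
and the untied limit \cite[Theorem 3]{XSZK} from the same lemmas and the
integrating factor. The static limit \cite[Theorem 1]{XSZK} is obtained along
the way. No result of \cite{XSZK} is assumed.
\item We weaken the hypotheses. The learning rate only has to satisfy
$d\alpha_d\to0$, in place of $d^{-\iota}\lesssim\alpha_d\le c_0/(d\log d)$,
and the widths are arbitrary. In the untied case the loss needs four
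derivatives rather than six, and the initialization may be balanced.
\end{itemize}

Several ingredients are borrowed. Lemma \ref{lem:drift} condenses Gaussian
computations that also appear in \cite{XSZK} and follow the interpolation
method of \cite{NP}. The excess loss serves as a Lyapunov function in
\cite{XSZK} too. Lemma \ref{lem:noise} is a standard net argument \cite{V},
and Lemma \ref{lem:stab} adapts Yudovich's uniqueness argument \cite{Y}.
Removing a large drift by moving along its flow is an idea of Katzenberger
\cite{Kat}, applied to SGD in \cite{LWA}.

Section \ref{sec:models} describes the models and their mean gradient.
Sections \ref{sec:tied} and \ref{sec:untied} state the two limit theorems and
introduce the matrix flows. The appendices give the complete proofs.

\section{Attention-indexed models and their population gradient}
\label{sec:models}

Fix integers $K,L$, a set $\cK\subseteq\{1,\dots,K\}$ of trainable indices,
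and an $L\times L$ matrix $\cC\succeq0$. A sample is
$x=(x_1,\dots,x_L)\sim\mathcal N(0,\cC\otimes I_d)$. We write $\|\cdot\|$ for
the operator norm and $\tr=\frac1d\Tr$. Given $M_1,\dots,M_K\in\R^{d\times d}$
and $m\in\R^K$, the loss of a sample is $\cL(G)$, where
\begin{equation}\label{eq:G}
G_{ijk}=\cC_{ij}m_k+\Tr(M_k^\top X_{ij}),\qquad
X_{ij}=\frac{x_ix_j^\top-\cC_{ij}I_d}{\sqrt d}.
\end{equation}
Both parameterizations below have this form. SGD uses the learning rate
$\alpha_d>0$ and independent samples, which are also independent of the
initialization. Throughout, $h=\alpha_d/d$.

\begin{assumption}\label{as:loss}
The loss $\cL:\R^{L\times L\times K}\to\R$ is $C^4$, its derivatives of orders
$0$ to $4$ are polynomially bounded, and $d\alpha_d\to0$.
\end{assumption}

The overlaps $q^{(1)}_{kl}=\tr(M_kM_l^\top)$ and $q^{(2)}_{kl}=\tr(M_kM_l)$
form a pair $q$ of symmetric matrices in the closed convex cone
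$\mathfrak Q=\{q:q^{(1)}\pm q^{(2)}\succeq0\}$. Put
$\cC^{(1)}_{iji'j'}=\cC_{ii'}\cC_{jj'}$ and
$\cC^{(2)}_{iji'j'}=\cC_{ij'}\cC_{ji'}$. For $(m,q)\in\R^K\times\mathfrak Q$,
let $\bar G$ be the Gaussian tensor with
\[
\E\bar G_{ijk}=\cC_{ij}m_k,\qquad
\operatorname{Cov}(\bar G_{ijk},\bar G_{i'j'l})
=\sum_{r=1}^2\cC^{(r)}_{iji'j'}q^{(r)}_{kl}.
\]
By Wick's formula, $G$ has the same mean and covariance. The potential
$\Phi(m,q)=\E\cL(\bar G)$ has gradients
\begin{equation}\label{eq:price}
\partial_{m_k}\Phi=\sum_{i,j}\cC_{ij}\,\E\,\partial_{ijk}\cL(\bar G),\qquad
\Gamma^{(r)}_{kl}:=[\nabla_{q^{(r)}}\Phi]_{kl}
=\frac12\sum_{i,j,i',j'}\cC^{(r)}_{iji'j'}\,
\E\,\partial_{ijk}\partial_{i'j'l}\cL(\bar G),
\end{equation}
extended by continuity to the boundary of $\mathfrak Q$. The gradients of the
sample loss $\cL(G)$ in $m_k$ and in $M_k$ are
\[
b_k=\sum_{i,j}\cC_{ij}\,\partial_{ijk}\cL(G),\qquad
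\Xi_k=\sum_{i,j}\partial_{ijk}\cL(G)\,X_{ij}.
\]
The following lemma, proved in Appendix \ref{app:drift}, computes their means.

\begin{lemma}\label{lem:drift}
Under Assumption \ref{as:loss}, the following hold uniformly when $|m|$ and
$\max_k\|M_k\|$ are bounded.
\begin{itemize}
\item[(i)] Let $f\in C^2$, with $f,\nabla f,\nabla^2f$ polynomially bounded.
Then $\E f(G)=\E f(\bar G)+O(d^{-1/2})$, and $\E f(\bar G)$ is Lipschitz on
bounded subsets of $\R^K\times\mathfrak Q$. In particular, so are $\Phi$,
$\nabla_m\Phi$ and $\Gamma^{(r)}$.
\item[(ii)] $\E b_k=\partial_{m_k}\Phi(m,q)+O(d^{-1/2})$ and
$\|d\,\E\Xi_k-H_k\|=O(d^{-1/2})$, where
\begin{equation}\label{eq:H}
H_k=2\sum_{l=1}^K\Bigl(\Gamma^{(1)}_{kl}(m,q)M_l
+\Gamma^{(2)}_{kl}(m,q)M_l^\top\Bigr).
\end{equation}
\end{itemize}
\end{lemma}

\section{Online SGD of tied attention}\label{sec:tied}

\subsection{Macroscopic dynamics}

The tied model is \eqref{eq:G} with $m=0$ and $M_k=S_k=W_kW_k^\top$, where
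$W_k\in\R^{d\times d_k}$. With weight decay $\gamma>0$, SGD reads
\begin{equation}\label{eq:sgd-tied}
W_k^{(n+1)}=\bigl(I-\alpha_d(\Xi_k+\Xi_k^\top)-h\gamma I\bigr)W_k^{(n)},
\qquad k\in\cK.
\end{equation}
Here $\Xi_k$ is evaluated at the current weights and sample. The other weights
stay fixed. For a word $\omega=(k_1,\dots,k_w)$ of length $|\omega|=w\ge1$,
let $\mu_\omega=\tr(S_{k_1}\cdots S_{k_w})$. Both overlap matrices equal
$q=(\mu_{(k,l)})_{k,l}$, and the gradient of the tied potential
$q\mapsto\Phi(0,(q,q))$ is
$\Gamma(q)=(\Gamma^{(1)}+\Gamma^{(2)})(0,(q,q))$. The hierarchy is
\begin{equation}\label{eq:hier-tied}
\frac{d\bar\mu_\omega}{dt}
=-\sum_{i:\,k_i\in\cK}\Bigl[\sum_{l=1}^K\Gamma_{k_il}(\bar q)
\bigl(\bar\mu_{(\dots,l,k_i,\dots)}+\bar\mu_{(\dots,k_i,l,\dots)}\bigr)
+\frac\gamma2\bar\mu_\omega\Bigr],
\end{equation}
where $l$ is inserted just before or just after position $i$. We call a
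coordinatewise solution on $[0,T]$ \emph{admissible} if $\bar q(t)\succeq0$
and, for some $s$, $|\bar\mu_\omega(t)|\le s^{|\omega|}$ for all $\omega$ and
$t$. This is equivalent to the definition in \cite{XSZK}; see Appendix
\ref{app:stab}.

\begin{assumption}\label{as:tied}
Almost surely $\max_k\|W_k^{(0)}\|\le C_0$, and each $\mu^{(0)}_\omega$
converges in probability to a constant $\bar\mu_\omega(0)$.
\end{assumption}

\begin{theorem}\label{th:tied}
There is $\gamma_*=\gamma_*(C_0,\cC,\cL,K,L)$ such that the following holds
under Assumptions \ref{as:loss} and \ref{as:tied}, for all $\gamma>\gamma_*$
and $T>0$. Equation \eqref{eq:hier-tied} has exactly one admissible solution
on $[0,T]$ starting from $\bar\mu(0)$, and for every word $\omega$,
\[
\sup_{0\le t\le T}
\bigl|\mu_\omega^{(\lfloor t/(4h)\rfloor)}-\bar\mu_\omega(t)\bigr|\toP0 .
\]
\end{theorem}

\subsection{The matrix flow}

The proof, in Appendix \ref{app:tied}, compares SGD with the solution of
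\begin{equation}\label{eq:flow-tied}
\frac{d\bar W}{dt}=F(\bar W),\quad \bar W(0)=W^{(0)},\qquad
F_k(W)=-\mathbf 1_{k\in\cK}
\Bigl(\sum_l\Gamma_{kl}(q)S_l+\frac\gamma4I\Bigr)W_k.
\end{equation}
Along this flow,
$\dot S_k=-\sum_l\Gamma_{kl}(S_lS_k+S_kS_l)-\frac\gamma2S_k$ for $k\in\cK$.
By the product rule, its moments solve \eqref{eq:hier-tied} exactly, for every
$d$.

\section{Online SGD of untied attention}\label{sec:untied}

\subsection{Macroscopic dynamics}

The untied model is \eqref{eq:G} with $M_k=U_kV_k^\top$ and
$m_k=\Tr(M_k)/\sqrt d$, where $U_k,V_k\in\R^{d\times d_k}$. Thus
$G_{ijk}=x_i^\top M_kx_j/\sqrt d$. We stack the two factors and write, for any
$d\times d$ matrix $P$,
\[
W_k=\begin{pmatrix}U_k\\V_k\end{pmatrix},\qquad
\widehat P=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix},\qquad J=\widehat{I_d}.
\]
For $k\in\cK$, SGD on $(U_k,V_k)$ with weight decay $\gamma$ becomes
\begin{equation}\label{eq:sgd-untied}
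W_k^{(n+1)}=(I-\alpha_d\widehat\Theta_k-h\gamma I)W_k^{(n)},\qquad
\Theta_k=\Xi_k+\frac{b_k}{\sqrt d}I_d
=\frac1{\sqrt d}\sum_{i,j}\partial_{ijk}\cL(G)\,x_ix_j^\top.
\end{equation}

\paragraph{Order parameters.}
Let $A_k=U_kU_k^\top$, $B_k=V_kV_k^\top$ and $D_k=\tr(A_k+B_k)$. For a word
$\omega=(Z_1,\dots,Z_w)$ in the letters $M_k,M_k^\top,A_k,B_k$, let
$\mu_\omega=\tr(Z_1\cdots Z_w)$. Both $q$ and $D_k$ are functions of the
moments of length at most two.

\begin{assumption}\label{as:untied}
Almost surely $\|U_k^{(0)}\|,\|V_k^{(0)}\|\le C_0$ for all $k$. Each
$m_k^{(0)}$ and $\mu_\omega^{(0)}$ converges in probability to a constant,
denoted by $\tilde m_k(0)$ and $\bar\mu_\omega(0)$. Finally, $\bar D_k(0)>0$
for $k\in\cK$.
\end{assumption}

The means with $k\notin\cK$ never move. From now on we fix them at
$\tilde m_k(0)$ inside $\Phi$ and $\Gamma^{(r)}$, and $m\in\R^{\cK}$ denotes
the trainable means.

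\paragraph{Fast learning phase.}
In the time $t=n\alpha_d$, the limiting equation for the means is
\begin{equation}\label{eq:fast}
\frac{d\tilde m_k}{dt}
=-\bar D_k(0)\,\partial_{m_k}\Phi(\tilde m,\bar q(0)),\qquad k\in\cK.
\end{equation}

\paragraph{Slow learning phase.}
In the time $\tau=nh$, the means sit at a critical point $m^\star(q)$ of
$\Phi(\cdot,q)$. Let $H_k^\star$ be \eqref{eq:H} evaluated at $m=m^\star(q)$,
and set
\[
\beta_k=-\frac{\tr(H^\star_kB_k+A_kH^\star_k)}{D_k},\qquad
\Omega_k=\beta_kI+H^\star_k .
\]
The scalar $\beta_k$ is again a function of the moments of length at most two.
For $k\in\cK$, define
\begin{equation}\label{eq:letters}
\begin{gathered}
\dot M_k=-\Omega_kB_k-A_k\Omega_k-2\gamma M_k,\\
\dot A_k=-\Omega_kM_k^\top-M_k\Omega_k^\top-2\gamma A_k,\qquad
\dot B_k=-\Omega_k^\top M_k-M_k^\top\Omega_k-2\gamma B_k .
\end{gathered}
\end{equation}
The rule for $M_k^\top$ is the transpose of the first one, and letters with
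$k\notin\cK$ have derivative zero. The slow hierarchy is
\begin{equation}\label{eq:hier-untied}
\frac{d\bar\mu_\omega}{d\tau}
=\sum_{i=1}^w\bar\mu_{(Z_1,\dots,\dot Z_i,\dots,Z_w)},
\end{equation}
expanded by linearity, with all coefficients evaluated at $\bar\mu$. This is
the slow system of \cite{XSZK}: the terms in $\beta_k$ and in $H_k^\star$ are
its substitutions $\mathcal T^{\rm bias}$ and $\mathcal T^{\rm diff}$.

We keep the convexity hypothesis of \cite{XSZK}. With $\mathcal Q$ as below, a
solution is \emph{admissible} if $\bar q(\tau)\in\mathcal Q$,
$\bar D_k(\tau)>0$ for $k\in\cK$, and $|\bar\mu_\omega(\tau)|\le s^{|\omega|}$
for some $s$.

\begin{assumption}[Local strong convexity]\label{as:convex}
Fix $T>0$. There are an open convex set $\mathcal M\ni\tilde m(0)$, a
relatively open set $\mathcal Q\subseteq\mathfrak Q$ containing $\bar q(0)$,
and $\lambda_0>0$ with these properties.
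\begin{itemize}
\item[1.] $\nabla_m^2\Phi\succeq\lambda_0I$ on $\mathcal M\times\mathcal Q$.
\item[2.] The set
$\{m\in\mathcal M:\Phi(m,\bar q(0))\le\Phi(\tilde m(0),\bar q(0))\}$ lies in a
compact subset of $\mathcal M$.
\item[3.] For each $q\in\mathcal Q$, $\Phi(\cdot,q)$ has a critical point
$m^\star(q)\in\mathcal M$. On any interval of existence
$[0,\tau_1)\subseteq[0,T]$, the solution of \eqref{eq:hier-untied} keeps
$(m^\star(\bar q),\bar q)$ in a compact subset of
$\mathcal M\times\mathcal Q$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{th:untied}
There is $\gamma_*$, independent of $d$ and $T$, such that the following holds
for $\gamma>\gamma_*$ under Assumptions \ref{as:loss}, \ref{as:untied} and
\ref{as:convex}. Equation \eqref{eq:fast} has a unique global solution, and
\eqref{eq:hier-untied} has exactly one admissible solution on $[0,T]$ starting
from $\bar\mu(0)$. For all $\widetilde T>0$, $T_1\in(0,T)$ and words $\omega$,
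\begin{gather*}
\sup_{0\le t\le\widetilde T}
\bigl|m^{(\lfloor t/\alpha_d\rfloor)}-\tilde m(t)\bigr|\toP0,\qquad
\sup_{T_1\le\tau\le T}
\bigl|m^{(\lfloor\tau/h\rfloor)}-m^\star(\bar q(\tau))\bigr|\toP0,\\
\sup_{0\le\tau\le T}
\bigl|\mu_\omega^{(\lfloor\tau/h\rfloor)}-\bar\mu_\omega(\tau)\bigr|\toP0 .
\end{gather*}
\end{theorem}

\begin{remark}
Here $\gamma_*$ depends on $C_0,\cC,\cL,K,L$ and on a bound for the means,
which we obtain from $\lambda_0$ and the limits $\tilde m_k(0)$. The threshold
constructed in \cite{XSZK} also depends on the range of the means, through the
compact set $\mathfrak D$ in its proof, although the notation there does not
display this.
\end{remark}

\subsection{The matrix flow}

The proof, in Appendix \ref{app:untied}, uses the flow
\begin{equation}\label{eq:flow-untied}
\frac{d\bar W}{d\tau}=F(\bar W),\quad \bar W(0)=W^{(0)},\qquad
F_k(W)=-\mathbf 1_{k\in\cK}\,(\beta_kJ+\widehat H^\star_k+\gamma I)W_k .
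\end{equation}
Its blocks are $\dot U_k=-\Omega_kV_k-\gamma U_k$ and
$\dot V_k=-\Omega_k^\top U_k-\gamma V_k$. They imply \eqref{eq:letters}, so the
moments of the flow solve \eqref{eq:hier-untied} exactly. With
$\langle Y,Y'\rangle=\frac1d\Tr(Y^\top Y')$,
\begin{equation}\label{eq:inner}
\langle W_k,W_k\rangle=D_k,\qquad
\langle W_k,JW_k\rangle=\frac{2m_k}{\sqrt d},\qquad
\beta_k=-\frac{\langle JW_k,\widehat H^\star_kW_k\rangle}{\langle W_k,W_k\rangle}.
\end{equation}
Bounded means therefore impose the constraint
$\langle W_k,JW_k\rangle\approx0$, and $\beta_k$ is its Lagrange multiplier.
In SGD the coefficient of $J$ is $\sqrt d\,b_k$ instead. The integrating factor
absorbs the difference between the two.

\section{Conclusion and future work}

Both limit theorems follow from a comparison of SGD with a matrix flow and
from the stability of the hierarchy. The weak-recovery times
$\Theta(d/\alpha_d)$ of \cite[Corollaries 3 and 4(i)]{XSZK} are deduced there
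from the limit theorems alone, so they extend to all $\alpha_d=o(1/d)$. The
logarithm in the sample size $d^2\log d$ can thus be replaced by any diverging
factor. Our argument leaves open the limit at learning rates of exact order
$1/d$, the case of small weight decay, and slow-time horizons that grow with
$d$.

\appendix

\section{Notation and conventions}\label{app:notation}

The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a
tuple, $\|W\|=\max_k\|W_k\|$, and $O(\cdot)$ for a matrix refers to the
operator norm. The $\sigma$-field $\mathcal F_n$ is generated by the
initialization and the samples used before step $n$. We write
$\E_n=\E[\,\cdot\mid\mathcal F_n]$, and $\Delta$ denotes the increment from
step $n$ to step $n+1$. Constants $C$ may depend on $T$ and $\gamma$, but never
on $d$ or $n$. ``With high probability'' means with probability tending to one.

We use the discrete Gr\"onwall inequality: if
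$e_n\le\varepsilon+Ch\sum_{j<n}e_j$ for all $n\le N$, then
$e_n\le\varepsilon e^{Chn}$ for all $n\le N$. Also, $|\tr P|\le\|P\|$ for
$P\in\R^{d\times d}$. Hence \emph{each moment is a bounded Lipschitz function
of the weights on operator-norm balls, uniformly in $d$.}

Two reductions apply to both theorems.

\paragraph{Deterministic initialization.}
The initial statistics are countably many and converge in probability. So
there are events in $\mathcal F_0$, of probability tending to one, on which
each of them converges uniformly. By conditioning on $\mathcal F_0$, it
suffices to treat every deterministic sequence of initializations satisfying
the assumptions. The limit does not depend on the sequence, by the uniqueness
proved below.

\paragraph{Square weights.}
In \eqref{eq:sgd-tied} and \eqref{eq:sgd-untied}, $W_k$ is multiplied on the
left by a matrix that depends only on the sample and on the Gram matrices
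$W_lW_l^\top$. The Gram matrices therefore obey a closed recursion, and they
determine all moments and means. Replacing $W_k^{(0)}$ by
$(W_k^{(0)}W_k^{(0)\top})^{1/2}$, we may assume that $W_k$ is $d\times d$ in
the tied case and $2d\times2d$ in the untied case.

\section{Theory in Section \ref{sec:models} and two common estimates}

\subsection{Proof of Lemma \ref{lem:drift}}\label{app:drift}

Write $x=(\cC^{1/2}\otimes I_d)z$ with $z$ standard Gaussian, and put
$\chi(\Lambda)=z^\top\Lambda z-\Tr\Lambda$. We use the standard bound
$\|\chi(\Lambda)\|_{L^p}\le C_p\|\Lambda\|_F$ and, for symmetric $\Lambda$,
Gaussian integration by parts:
\begin{equation}\label{eq:ibp}
\E[\chi(\Lambda)\varphi(z)]=\E[z^\top\Lambda\nabla\varphi(z)]
=\E\Tr(\Lambda\nabla^2\varphi(z)).
\end{equation}
For any $P\in\R^{d\times d}$ we have $\Tr(P^\top X_{ij})=\chi(\Lambda)$, where
$\Lambda$ is symmetric, $\|\Lambda\|\le C\|P\|/\sqrt d$ and
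$\operatorname{rank}\Lambda\le2\operatorname{rank}P$. With $a=(i,j,k)$, this
gives $G_a=\E G_a+\chi(\Lambda_a)$, where $\|\Lambda_a\|=O(d^{-1/2})$ and
$\|\Lambda_a\|_F=O(1)$. So all moments of $G$ are bounded, and its covariance
is $\Sigma_{aa'}=2\Tr(\Lambda_a\Lambda_{a'})$.

(i) Take $\bar G$ independent of $z$, and let
$G^t=\E G+\sqrt t\,(G-\E G)+\sqrt{1-t}\,(\bar G-\E G)$. Integration by parts in
$z$ and in $\bar G$ gives, for $0<t<1$,
\begin{equation}\label{eq:path}
\frac{d}{dt}\E f(G^t)=\sum_{a,a'}
\E\bigl[\chi(\Lambda_a\Lambda_{a'})\,\partial_a\partial_{a'}f(G^t)\bigr]
=O\bigl(\max_{a,a'}\|\Lambda_a\|\,\|\Lambda_{a'}\|_F\bigr).
\end{equation}
The right side is $O(d^{-1/2})$, which proves the first claim. If $G$ is
replaced by a Gaussian tensor with the same mean and covariance $\Sigma'$, the
derivative becomes
$\frac12\sum_{a,a'}(\Sigma'-\Sigma)_{aa'}\E\,\partial_a\partial_{a'}f(G^t)$.
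This gives the Lipschitz bound in $q$, and also the formula for $\Gamma^{(r)}$
in \eqref{eq:price}. The Lipschitz bound in $m$ follows by differentiating
under the expectation.

(ii) The claim for $b_k$ is a case of (i). For unit vectors $u,v$, write
$u^\top X_{ij}v=\chi(\Lambda)$, where $\Lambda$ has rank at most two and norm
$O(d^{-1/2})$. For $f=\partial_{ijk}\cL$, \eqref{eq:ibp} gives
\[
\E[f(G)\,u^\top X_{ij}v]=\sum_a2\Tr(\Lambda\Lambda_a)\,\E\,\partial_af(G)
+4\sum_{a,a'}\E\bigl[\partial_a\partial_{a'}f(G)\,
z^\top\Lambda_{a'}\Lambda\Lambda_az\bigr].
\]
The matrix $\Lambda_{a'}\Lambda\Lambda_a$ has rank at most two and norm
$O(d^{-3/2})$, so the last sum is $O(d^{-3/2})$. For $a=(i',j',l)$, Wick's
formula gives
\[
2\Tr(\Lambda\Lambda_a)=\operatorname{Cov}(u^\top X_{ij}v,G_a)
=\tfrac1d\,u^\top\bigl(\cC^{(1)}_{iji'j'}M_l+\cC^{(2)}_{iji'j'}M_l^\top\bigr)v .
\]
Apply (i) to $\partial_af$ and sum over $i,j$. We obtain
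$u^\top(d\,\E\Xi_k-H_k)v=O(d^{-1/2})$, uniformly in $u$ and $v$. \qed

\begin{remark}
In the setting of \cite[Theorem 1]{XSZK}, the means and covariances converge,
$\|\Lambda_a\|_F=O(1)$ and $\|\Lambda_a\|\to0$. Applied to sines and cosines,
\eqref{eq:path} gives convergence in law to the Gaussian limit. Bounded moments
then give convergence of $\E\cL(G)$ for every continuous $\cL$ of polynomial
growth. This proves that theorem.
\end{remark}

\subsection{The noise in operator norm}

\begin{lemma}\label{lem:noise}
Consider either SGD recursion under Assumption \ref{as:loss}, and let
$N\le T/h$. Let $P_n,P_n'$ be $\mathcal F_n$-measurable matrices with at most
$2d$ rows and columns. Let $\sigma$ be a stopping time such that
$\|M^{(n)}\|$, the means $|m_k^{(n)}|$, $\|P_n\|$ and $\|P_n'\|$ are bounded by
a constant for $n<\sigma$. Let $\Psi_n$ be $P_n\Xi_kP_n'$ or
$d^{-1/2}b_kP_nP_n'$, evaluated at step $n$. Then, with high probability,
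\[
\max_{n\le\sigma\wedge N}\Bigl\|\alpha_d\sum_{j<n}(\Psi_j-\E_j\Psi_j)\Bigr\|
\le C\bigl(\sqrt{d\alpha_d}+d^{-1/2}\bigr).
\]
\end{lemma}

\begin{proof}
The matrix $\mathbf 1_{n<\sigma}\Psi_n$ is a sum of $L^2$ terms
$d^{-1/2}f_nQ_n$, which we treat separately. For $n<\sigma$,
$f_n=\partial_{ijk}\cL(G)$, and $Q_n$ is $P_n(x_ix_j^\top-\cC_{ij}I)P_n'$ or
$\cC_{ij}P_nP_n'$. Both are set to zero for $n\ge\sigma$. All conditional
moments of $f_n$ are bounded. For unit vectors $u,v$, the variable
$u^\top Q_nv$ is conditionally a bounded constant plus a product of two centered
Gaussians of bounded variance. Hence $\E_ne^{c|u^\top Q_nv|}\le2$ for some
constant $c>0$. In particular, $\E_n\|Q_n\|_F^2\le Cd^2$.

First consider the part where $|f_n|>\sqrt d$. Since
$\E_n[f_n^2\mathbf 1_{|f_n|>\sqrt d}]\le d^{-5}\E_nf_n^{12}$, Cauchy--Schwarz
bounds its expected norm by $Cd^{-2}$. Its contribution to the maximum has
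expectation at most $CN\alpha_dd^{-2}=O(1/d)$. By Markov's inequality, it is at
most $d^{-1/2}$ with high probability.

For the remaining part, fix unit vectors $u,v$ and put
$y_n=d^{-1/2}f_n\mathbf 1_{|f_n|\le\sqrt d}\,u^\top Q_nv$. Then
$|y_n|\le|u^\top Q_nv|$, so Cauchy--Schwarz gives
$\E_n[y_n^2e^{\lambda|y_n|}]\le C/d$ for $0\le\lambda\le c/4$. From
$e^t\le1+t+t^2e^{|t|}$ we get
\[
\E_ne^{\lambda(y_n-\E_ny_n)}\le e^{C\lambda^2/d}.
\]
Take $\lambda=\sqrt{d\alpha_d}$, which tends to zero. The maximal inequality
for nonnegative supermartingales gives, for any $C'>0$,
\[
\mathbb P\Bigl(\max_{n\le N}\alpha_d\sum_{j<n}(y_j-\E_jy_j)\ge C'\lambda\Bigr)
\le\exp\Bigl(-\frac{C'\lambda^2}{\alpha_d}+\frac{CN\lambda^2}{d}\Bigr)
\le e^{-(C'-CT)d}.
\]
The unit sphere of $\R^p$ has a $\frac14$-net of at most $9^p$ points, and the
norm of a matrix is at most twice the maximum of its bilinear form over two
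such nets \cite[Sections 4.2 and 4.4]{V}. A union bound over at most $9^{4d}$
pairs $(u,v)$, with $C'=CT+4\log9+1$, finishes the proof.
\end{proof}

\subsection{Stability of moment hierarchies}\label{app:stab}

\begin{lemma}\label{lem:stab}
Let $s,\kappa\ge1$. Let $\mathcal B$ be a set of sequences $(\mu_\omega)$,
indexed by the words in a finite alphabet, that is closed under coordinatewise
limits and on which $|\mu_\omega|\le s^{|\omega|}$. Suppose that each
$\mathcal V_\omega(\mu)$ is a sum of at most $\kappa|\omega|$ terms
$c(\mu)\mu_{\omega'}$ with $|\omega'|\le|\omega|+1$, where, on $\mathcal B$,
\[
|c(\mu)|\le\kappa,\qquad
|c(\mu)-c(\nu)|\le\kappa\max_{|\upsilon|\le2}|\mu_\upsilon-\nu_\upsilon| .
\]
Then a solution of $\dot\mu=\mathcal V(\mu)$ on $[0,T]$ with values in
$\mathcal B$ is determined by its initial value. If the initial values of a
sequence of such solutions converge coordinatewise, then every coordinate
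converges uniformly on $[0,T]$, and the limit is again such a solution.
\end{lemma}

\begin{proof}
For two solutions $\mu,\nu$, let
$\rho(t)=\sup_\omega(es)^{-|\omega|}|\mu_\omega(t)-\nu_\omega(t)|\le1$. For
$|\omega|=w$ and every $p\ge1$,
\[
(es)^{-w}|\mathcal V_\omega(\mu)-\mathcal V_\omega(\nu)|
\le Cw\min\{\rho,e^{-w}\}\le Cp\,(\rho+e^{-p}).
\]
The bound by $\rho$ comes from subtracting term by term, and the bound by
$e^{-w}$ from estimating each term on its own. The last inequality is clear for
$w\le p$, and follows from $we^{-w}\le pe^{-p}$ for $w>p$. By Gr\"onwall's
inequality,
\[
\rho(t)\le(\rho(t_0)+e^{-p})\,e^{p/2}\qquad\text{for }0\le t-t_0\le1/(2C).
\]
Choose $e^{-p}=\rho(t_0)/e$, or let $p\to\infty$ if $\rho(t_0)=0$. This gives
$\rho(t)\le3\sqrt{\rho(t_0)}$. Iterating $j=\lceil2CT\rceil$ times,
\begin{equation}\label{eq:holder}
\sup_{t\le T}\rho(t)\le9\,\rho(0)^{2^{-j}}.
\end{equation}
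Uniqueness follows. Words longer than $w$ contribute at most $2e^{-w}$ to
$\rho$, so coordinatewise convergent initial values are Cauchy for this
distance. By \eqref{eq:holder} the solutions are uniformly Cauchy. Each
coordinate of the integral equation has finitely many terms, so it passes to
the limit.
\end{proof}

\begin{remark}
Let $X_s^0$ be the space of sequences with $s^{-|\omega|}\mu_\omega\to0$ as
$|\omega|\to\infty$, with the weighted supremum norm. In place of our growth
condition, \cite{XSZK} requires continuity in some $X_s^0$ and the integral
equation in some $X_{s'}^0$ with $s'>s$. Such a path is bounded in $X_s^0$, so
it satisfies our condition with a larger $s$. Conversely, our admissible
solutions satisfy
$|\mu_\omega|+|\mathcal V_\omega(\mu)|\le C|\omega|s^{|\omega|}$, with
continuous coordinates. Hence $\mu$ and $\mathcal V(\mu)$ are continuous in
$X_{2s}^0$ and in $X_{3s}^0$, and the integral equation holds in both.
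\end{remark}

\section{Theory in Section \ref{sec:tied}: proof of Theorem \ref{th:tied}}
\label{app:tied}

\paragraph{Step 1: The flow stays bounded.}
Let $R=C_0+1$ and
\[
\gamma_*=4KR^2\max\{|\Gamma_{kl}(q)|:k,l\le K,\ q\succeq0,\ |q|_\infty\le R^4\}.
\]
By Lemma \ref{lem:drift}(i), the field $F$ in \eqref{eq:flow-tied} is bounded
and Lipschitz on the ball $\|W\|\le R$, uniformly in $d$. On this ball,
$\sum_l\Gamma_{kl}S_l+\frac\gamma4I\succeq0$, so $|\bar W_k(t)v|$ is
nonincreasing for every vector $v$. The flow therefore exists for all $t\ge0$,
and $\|\bar W(t)\|\le C_0$.

\paragraph{Step 2: The moments of the flow converge.}
For every $s\ge1$, Lemma \ref{lem:stab} applies to \eqref{eq:hier-tied} on
$\mathcal B_s=\{\mu:q\succeq0,\ |\mu_\omega|\le s^{|\omega|}\}$. Any two
admissible solutions lie in a common $\mathcal B_s$, which gives uniqueness.
The moments of $\bar W$ are solutions in $\mathcal B_{R^2}$, and their initial
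values converge to $\bar\mu(0)$. So they converge, uniformly on $[0,T]$, to an
admissible solution $\bar\mu$.

\paragraph{Step 3: SGD follows the flow.}
Let $N=\lfloor T/(4h)\rfloor$, $e_n=\|W^{(n)}-\bar W(4hn)\|$ and
$\sigma=\inf\{n:e_n>1\}$. For $n<\sigma$ we have $\|W^{(n)}\|\le R$. Here
$H_k=2\sum_l\Gamma_{kl}S_l$, so Lemma \ref{lem:drift}(ii) gives
\[
\E_n\Delta W=4hF(W^{(n)})+O(hd^{-1/2}).
\]
Over the same step the flow moves by $4hF(\bar W(4hn))+O(h^2)$. Subtract and
sum. The martingale part is controlled by Lemma \ref{lem:noise}, applied to
$\Xi_kW_k$ and to $W_k^\top\Xi_k$. With high probability,
\[
e_n\le Ch\sum_{j<n}e_j+C\bigl(\sqrt{d\alpha_d}+d^{-1/2}\bigr)
\qquad\text{for all }n\le\sigma\wedge N .
\]
By Gr\"onwall's inequality,
$\max_{n\le\sigma\wedge N}e_n\le C(\sqrt{d\alpha_d}+d^{-1/2})\to0$ on this
event. In particular $\sigma>N$ for large $d$. Each moment is Lipschitz on the
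ball $\|W\|\le R$, and the flow moves by $O(h)$ between grid times. Together
with Step 2, this proves the theorem. \qed

\section{Theory in Section \ref{sec:untied}: proof of Theorem \ref{th:untied}}
\label{app:untied}

\subsection{Well-posedness}

\paragraph{Step 1: The critical point.}
Let $\cE(m,q)=\Phi(m,q)-\Phi(m^\star(q),q)$. On $\mathcal M\times\mathcal Q$,
strong convexity gives
\begin{equation}\label{eq:convex}
\frac{\lambda_0}2|m-m^\star(q)|^2\le\cE(m,q)
\le\frac1{2\lambda_0}|\nabla_m\Phi(m,q)|^2 .
\end{equation}
Taking $m=\tilde m(0)$ shows that $m^\star$ is bounded on bounded subsets of
$\mathcal Q$. Taking $m=m^\star(q')$, where $\nabla_m\Phi(m,q')=0$, shows by
Lemma \ref{lem:drift}(i) that $m^\star$ is Lipschitz on those sets. Along an
admissible solution each $\bar D_k$, $k\in\cK$, is bounded away from zero, by
continuity. So Lemma \ref{lem:stab} applies with $\mathcal B$ equal to the
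union of the ranges of two admissible solutions. This proves uniqueness.

Let $R=\sqrt2\,C_0+1$. A real Lipschitz function on a subset of a metric space
extends to the whole space with the same Lipschitz constant and supremum norm
\cite{McS}. We extend each coordinate of $m^\star$ in this way from
$\{q\in\mathcal Q:|q|_\infty\le R^4\}$ to $\mathfrak Q$, and use the extension
from now on. Choose $\gamma_*$, independent of $d$, such that
$2\|H_k^\star\|\le\gamma_*$ whenever $\|W\|\le R$.

\paragraph{Step 2: The flow stays bounded.}
By \eqref{eq:inner} and Cauchy--Schwarz, $|\beta_k|\le\|H^\star_k\|$. Hence
\[
0\preceq\beta_kJ+\widehat H^\star_k+\gamma I\preceq2\gamma I
\]
when $\|W\|\le R$ and $D_k>0$. Along \eqref{eq:flow-untied}, it follows that
$\|\bar W_k\|$ is nonincreasing and $\dot D_k\ge-4\gamma D_k$. Put
$\delta=\frac14e^{-4\gamma T}\min_{k\in\cK}\bar D_k(0)$. The field $F$ is
bounded and Lipschitz, uniformly in $d$, on
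\[
\mathcal W=\{W:\|W\|\le R,\ D_k\ge\delta\text{ for }k\in\cK\}.
\]
So, for large $d$, the flow exists on $[0,T]$, with
$\|\bar W\|\le\sqrt2\,C_0$ and $D_k\ge2\delta$ for $k\in\cK$. The formula for
$\beta_k$ in \eqref{eq:inner} also gives
$\frac d{d\tau}\langle\bar W_k,J\bar W_k\rangle
=-2\gamma\langle\bar W_k,J\bar W_k\rangle$. Since $m^{(0)}$ is bounded,
\begin{equation}\label{eq:constraint}
\langle\bar W_k(\tau),J\bar W_k(\tau)\rangle=O(d^{-1/2}),\qquad
k\in\cK,\ \tau\le T .
\end{equation}

\paragraph{Step 3: The moments of the flow converge.}
Apply Lemma \ref{lem:stab} on the set where $|\mu_\omega|\le R^{2|\omega|}$,
$q\in\mathfrak Q$ and $D_k\ge\delta$ for $k\in\cK$. The moments of $\bar W$
converge, uniformly on $[0,T]$, to a solution $\bar\mu$ of
\eqref{eq:hier-untied} with the extended $m^\star$. Suppose there were a first
time $\tau_1\le T$ with $\bar q(\tau_1)\notin\mathcal Q$. On $[0,\tau_1)$,
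$\bar\mu$ solves the original equation, so Assumption \ref{as:convex}.3 keeps
$\bar q$ in a compact subset of $\mathcal Q$. This contradicts continuity at
$\tau_1$. Thus $\bar\mu$ is an admissible solution on $[0,T]$.

The fast equation \eqref{eq:fast} has a locally Lipschitz right side and
decreases $\Phi(\cdot,\bar q(0))$. By Assumption \ref{as:convex}.2, its unique
solution is global and stays in a compact subset of $\mathcal M$. Fix a compact
set $\mathcal M_0\subset\mathcal M$ containing $\tilde m([0,\infty))$ and
$m^\star(\bar q([0,T]))$.

\subsection{Convergence of SGD}

Let $N=\lfloor T/h\rfloor$. We write $\varepsilon_d$ for a deterministic
sequence tending to zero, which may change from line to line. All $\oP$ terms
are uniform in the stated range of $n$.

\paragraph{Step 4: Localization and one-step bounds.}
For $k\in\cK$, define
\begin{gather*}
\theta_{k,n}=h\bigl(\sqrt d\,\E_nb_k-\beta_k(W^{(n)})\bigr),\qquad
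s_{k,n}=\sum_{j<n}\theta_{k,j},\\
e_n=\|W^{(n)}-\bar W(nh)\|+\max_{k\in\cK}|s_{k,n}| .
\end{gather*}
Call $n\le N$ \emph{$r$-good} if $e_n\le r$ and
$\operatorname{dist}(m^{(n)},\mathcal M_0)\le r$. By Steps 2 and 3 we can fix
$r>0$ such that, for large $d$, every $2r$-good index has
$W^{(n)}\in\mathcal W$ and $(m^{(n)},q^{(n)})\in\mathcal M\times\mathcal Q$.
Let $\sigma$ be the first index that is not $r$-good, with $\sigma=N+1$ if
there is none, and let $N'=\sigma\wedge N$. The variables $s_{k,n}$ are well
defined for $n\le\sigma$, and $\sigma\ge1$ for large $d$.

Let $n<\sigma$. Then $|\theta_{k,n}|\le Ch\sqrt d$. Write $O_L(a)$ for a random
variable whose conditional $L^p$ norm is $O(a)$ for every finite $p$. Since
$\|x_ix_j^\top\|_*=|x_i||x_j|$, \eqref{eq:sgd-untied} gives
$\|\Theta_k\|_*=O_L(\sqrt d)$. It also gives
\[
M_k^{(n+1)}=(1-h\gamma)^2M_k-\alpha_d(1-h\gamma)(\Theta_kB_k+A_k\Theta_k)
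+\alpha_d^2\,\Theta_kM_k^\top\Theta_k .
\]
Thus $\Delta M_k=-\alpha_d(\Theta_kB_k+A_k\Theta_k)$, up to a matrix of nuclear
norm $O_L(\alpha_d)$. Using $|\Tr(PP')|\le\|P\|\|P'\|_*$, we obtain
\begin{equation}\label{eq:jumps}
\|\Delta W\|=O_L(\alpha_d\sqrt d),\qquad |\Delta m|=O_L(\alpha_d),\qquad
|\Delta q|=O_L(\alpha_d/\sqrt d).
\end{equation}
By Lemma \ref{lem:drift}(ii), $\E_n\Theta_k=d^{-1/2}(\E_nb_k)I+O(1/d)$. Taking
the trace of $\E_n\Delta M_k$ therefore gives
\begin{equation}\label{eq:mdrift}
\E_n\Delta m_k=-\alpha_dD_k^{(n)}\,\partial_{m_k}\Phi(m^{(n)},q^{(n)})
+O(\alpha_d\varepsilon_d).
\end{equation}
Here and below, $\varepsilon_d$ includes the error from replacing the frozen
means by their limits.

By \eqref{eq:jumps},
$\E\sum_{n<N'}(\|\Delta W\|+|\Delta m|)^4\le CN\alpha_d^4d^2
\le C(d\alpha_d)^3\to0$. So all these increments are uniformly $\oP$, as are
those of $s_{k,n}$ and $\bar W(nh)$. With high probability, every $n\le N'$ is
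therefore $2r$-good, including $N'$ itself.

\paragraph{Step 5: The means follow the critical point.}
Multiply $\cE$ by a smooth compactly supported cutoff that equals one near all
values of $(m,q)$ allowed at a $2r$-good index. Then $\cE$ and $\nabla_m\cE$
are globally Lipschitz on $\R^{\cK}\times\mathfrak Q$. Put
$\cE_n=\cE(m^{(n)},q^{(n)})$. For $n<\sigma$,
\[
\Delta\cE=\nabla_m\Phi(m^{(n)},q^{(n)})\cdot\Delta m
+O(|\Delta m|^2+|\Delta q|).
\]
With $c=2\delta\lambda_0$, the bounds \eqref{eq:convex}, \eqref{eq:jumps} and
\eqref{eq:mdrift} give
\[
\E_n\Delta\cE\le-c\alpha_d\cE_n+\alpha_d\varepsilon_d,\qquad
\E_n|\Delta\cE|^2\le C\alpha_d^2 .
\]
Let $\zeta_n$ be the martingale part of $\cE_{n\wedge\sigma}$, with
$\zeta_0=0$. Since $N\alpha_d^2\le Td\alpha_d\to0$, Doob's inequality gives
$\zeta^*:=\max_{n\le N}|\zeta_n|=\oP$. For $n<N'$, the difference
$y_n=\cE_n-\zeta_n$ satisfies
\[
y_{n+1}\le(1-c\alpha_d)y_n+\alpha_d(c\zeta^*+\varepsilon_d).
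\]
Hence $\cE_n\le e^{-c\alpha_dn}\cE_0+2\zeta^*+\varepsilon_d/c$, and by
\eqref{eq:convex},
\begin{equation}\label{eq:track}
\eta_n:=|m^{(n)}-m^\star(q^{(n)})|\le C_1e^{-c\alpha_dn/2}+\oP,\qquad n\le N',
\end{equation}
for a constant $C_1$. In particular, $h\sum_{n<N'}\eta_n\le C/d+\oP=\oP$.

\paragraph{Step 6: The integrating factor.}
Fix $k\in\cK$ and drop it from $\theta$ and $s$. Let
$\xi_n=(\widehat\Theta_k-\E_n\widehat\Theta_k)W_k^{(n)}$. For $n<\sigma$,
Lemma \ref{lem:drift} gives
$\alpha_d\E_n\widehat\Theta_k
=h\sqrt d\,(\E_nb_k)J+h\widehat H^\star_k+h\,O(\eta_n+\varepsilon_d)$. So
\eqref{eq:sgd-untied} becomes
\[
W_k^{(n+1)}=(I-\theta_nJ)W_k^{(n)}+hF_k(W^{(n)})-\alpha_d\xi_n
+h\,O(\eta_n+\varepsilon_d).
\]
Set $Y_n=e^{s_nJ}W_k^{(n)}$ and multiply by $e^{s_{n+1}J}$. We have
$e^{\theta_nJ}(I-\theta_nJ)=I+O(\theta_n^2)$ and $\theta_n^2\le Ch\alpha_d$, so
the singular term cancels. Moreover $e^{s_{n+1}J}=I+O(e_n+\varepsilon_d)$, and
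$F$ is bounded and Lipschitz on $\mathcal W$. Therefore
\[
Y_{n+1}=Y_n+hF_k(\bar W(nh))-\alpha_de^{s_{n+1}J}\xi_n
+h\,O(e_n+\eta_n+\varepsilon_d).
\]
The factor $e^{s_{n+1}J}$ is $\mathcal F_n$-measurable and bounded for
$n<\sigma$, and
$\widehat\Theta_kW_k=\binom I0\Theta_kV_k+\binom0I\Theta_k^\top U_k$. So
Lemma \ref{lem:noise}, after transposing the second term, shows that the
partial sums of the noise are $\oP$. Subtracting the increments of the flow
and summing,
\begin{equation}\label{eq:Y}
\|Y_n-\bar W_k(nh)\|\le Ch\sum_{j<n}e_j+\oP,\qquad n\le N'.
\end{equation}

To close this inequality we recover $s_n$ from $Y_n$. Since $J^2=I$,
\eqref{eq:inner} gives the identity
\[
\langle Y_n,JY_n\rangle
=\sinh(2s_n)\,D_k^{(n)}+\cosh(2s_n)\,\frac{2m_k^{(n)}}{\sqrt d}.
\]
At a $2r$-good index, $D_k^{(n)}\ge\delta$, and $s_n$, $m_k^{(n)}$ and
$\|Y_n\|$ are bounded. By \eqref{eq:constraint}, the left side is then
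$O(\|Y_n-\bar W_k(nh)\|+d^{-1/2})$. As $|\sinh 2s|\ge2|s|$, we get
\[
|s_n|\le C\|Y_n-\bar W_k(nh)\|+Cd^{-1/2},\qquad
\|W_k^{(n)}-Y_n\|\le C|s_n| .
\]
Combining this with \eqref{eq:Y} for all $k\in\cK$ gives
$e_n\le Ch\sum_{j<n}e_j+\oP$ for $n\le N'$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:close}
\max_{n\le N'}e_n=\oP .
\end{equation}

\paragraph{Step 7: The fast phase and removal of the stopping time.}
Fix $\widetilde T>0$ and let $n\le N'\wedge(\widetilde T/\alpha_d)$. Then
$nh\le\widetilde T/d$, so \eqref{eq:close} gives $\|W^{(n)}-W^{(0)}\|=\oP$.
Hence $q^{(n)}=\bar q(0)+\oP$ and $D_k^{(n)}=\bar D_k(0)+\oP$. The martingale
part of $m^{(n)}$ is $\oP$, by \eqref{eq:jumps} and Doob's inequality. Summing
\eqref{eq:mdrift} gives
\[
m_k^{(n)}=\tilde m_k(0)
-\alpha_d\sum_{j<n}\bar D_k(0)\,\partial_{m_k}\Phi(m^{(j)},\bar q(0))+\oP .
\]
Comparing with \eqref{eq:fast} by Gr\"onwall's inequality, now with step
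$\alpha_d$, we obtain
\begin{equation}\label{eq:fastclose}
m^{(n)}=\tilde m(n\alpha_d)+\oP,\qquad n\le N'\wedge(\widetilde T/\alpha_d).
\end{equation}

Take $\widetilde T$ so large that $C_1e^{-c\widetilde T/2}\le r/2$. If
$N'\le\widetilde T/\alpha_d$, then \eqref{eq:fastclose} puts $m^{(N')}$ within
$\oP$ of $\mathcal M_0$. Otherwise, \eqref{eq:track}, \eqref{eq:close} and
Step 3 put it within $r/2+\oP$ of $m^\star(\bar q(N'h))\in\mathcal M_0$. In
both cases $e_{N'}=\oP$. So with high probability $N'$ is $r$-good, which means
that $\sigma>N$ and $N'=N$.

The convergence of the moments now follows from \eqref{eq:close} and Step 3.
The fast limit is \eqref{eq:fastclose}. For $\tau\ge T_1$ and
$n=\lfloor\tau/h\rfloor$ we have $n\alpha_d\ge T_1d-\alpha_d\to\infty$. So
\eqref{eq:track}, the convergence of $q^{(n)}$ and the Lipschitz continuity of
$m^\star$ give the slow limit of the means. \qed

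\end{document}
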